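\documentclass[final]{siamltex}
\usepackage{amsmath,amssymb}
\def\curl{\operatorname{curl}}
\def\dv{\operatorname{div}}
\def\dist{\operatorname{dist}}
\def\eps{\epsilon}

\title{Contrast-independent edge element and multigrid approximation of Maxwell eigenvalues in quasi-monotone media}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
In this paper we determine when edge elements approximate Maxwell eigenvalues with a relative error of algebraic order, uniformly in the jumps of the permittivity $\eps$ and the permeability $\mu$. The cavity is a three-dimensional Lipschitz polyhedron with a fixed polyhedral partition, each material has bounded anisotropy and bounded relative gradient, and the meshes are shape regular and fit the partition. If $\eps$ is quasi-monotone at edges and vertices and $\mu$ is quasi-monotone at edges, then the relative error of the $k$th positive eigenvalue is at most $C(hk^{1/3})^{2s}$ for small $hk^{1/3}$, with $C$ and $s>0$ independent of both contrasts. The condition on $\eps$ is necessary and sufficient for the lower half of this estimate to hold for all $\mu$, and the condition on $\mu$ for the upper half to hold for all $\eps$. A bounded number of extra basis functions removes the vertex condition. If $\mu$ has bounded contrast, the convergence is uniform for every arrangement of $\eps$, in general without an algebraic rate. In each of these cases, multigrid methods based on shifted inverse iteration converge from a coarse mesh that depends on the index and the relative gap of the eigenvalue, but not on the contrasts.
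\end{abstract}

\section{Introduction}
Dielectric and magnetic inserts are a standard means of tuning a resonant cavity, and their material constants may exceed those of the surrounding medium by orders of magnitude. The resonances are usually computed with edge elements. For fixed coefficients the convergence of this method is well understood (see \cite{boffi,caorsi,hiptmair}), and adaptive and multilevel versions are available \cite{bg,lxz}.

Multigrid methods based on shifted inverse iteration solve an eigenvalue problem on a coarse mesh only, followed by one linear problem on each finer mesh \cite{yang,zhou}. Han \cite{han} proved optimal error estimates for two such schemes with discontinuous Hermitian $\eps$ and $\mu$, provided the coarse mesh size is below a threshold. The threshold comes from a compactness argument, and its dependence on $\eps$ and $\mu$ is unknown. Since the gain of the method lies in the coarseness of the first mesh, one wants to know whether a single coarse mesh serves for all values of the materials. This is first of all a question about edge elements themselves.

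There are two difficulties. First, the regularity of the fields can degenerate as the contrast grows \cite{cdn,kellogg}, and the known general regularity and error estimates degenerate with it \cite{bgl,ciarlet}. Second, when both coefficients have large jumps, some eigenvalues can lie arbitrarily far below the natural scale $1/\max(\eps\mu)$ (Remark 2.1; see \cite{wcj} on low-energy modes and the topology of inclusions). An absolute error bound on that scale says nothing about their relative accuracy.

For scalar diffusion problems the key notion is the quasi-monotonicity of Dryja, Sarkis and Widlund \cite{dsw}. It yields contrast-independent regularity exponents in two dimensions \cite{petzoldt}, Poincar\'e inequalities \cite{ps} and localization of best approximation errors \cite{tv}. For Maxwell source problems there are uniform estimates for two materials \cite{cdp} and an analysis of the auxiliary space preconditioner with jumping coefficients \cite{hu}. We know of no result on the relative accuracy of Maxwell eigenvalues that is uniform in both contrasts.

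In this paper we fix a polyhedral partition of a Lipschitz polyhedron of arbitrary topology. On each piece, $\eps$ and $\mu$ are arbitrary positive numbers times Hermitian matrix fields with fixed ellipticity and Lipschitz bounds. For edge elements of any fixed order on shape regular meshes that fit the partition, we prove the following.
\begin{enumerate}
\item For small $hk^{1/3}$ the $k$th positive eigenvalue satisfies
\[
1-C(hk^{1/3})^{2s}\le\lambda_{k,h}/\lambda_k\le1+C(hk^{1/3})^{2s},
\]
with $C$ and $s>0$ independent of the contrasts, under the following conditions. The left inequality needs only that $\eps$ be quasi-monotone at edges and vertices. The right one needs only that $\mu$ be quasi-monotone at edges (Theorem \ref{main}).
\item These conditions are necessary (Corollary \ref{iff}). If an edge condition fails, the order of convergence at contrast $\kappa$ can be as low as $O(\kappa^{-1/2})$. If $\eps$ fails only at vertices, a suitable magnetic insert makes $\lambda_{1,h}/\lambda_1$ smaller than any prescribed number on every fine mesh, for contrasts depending on the mesh.
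\item The vertex condition can be dropped after adding a bounded number of explicit gradients to the space (Theorem \ref{main}). If $\mu$ has bounded contrast, then $\lambda_{k,h}/\lambda_k\to1$ uniformly for each fixed $k$, without any quasi-monotonicity (Theorem \ref{nonmag}).
\item In the convergent cases above, and for a given index and relative spectral gap, the coarse mesh threshold and the error constants of the schemes in \cite{han} are independent of the contrasts (Theorem \ref{mg}).
\end{enumerate}

The proof first separates the two coefficients by a min-max argument. We then prove a contrast-independent regularity theorem for a single coefficient. It needs no hypothesis at vertices, because in three dimensions functions homogeneous of degree zero can have finite energy. The exponent $s$ is not explicit, and we offer no remedy for a failure of the edge conditions. The last section contains the counterexamples.

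We write $a\lesssim b$ for $a\le Cb$. Unless stated otherwise, $C$ depends only on the partition $\pi_0$, the bound $\Lambda$ and the order $N$ introduced below.

\section{Preliminaries}
Let $\Omega\subset\mathbb R^3$ be a bounded connected Lipschitz polyhedron. We study
\[
\curl(\mu^{-1}\curl u)=\lambda\eps u,\quad \dv(\eps u)=0\quad\text{in }\Omega,\qquad u\times n=0\quad\text{on }\partial\Omega .
\]

\subsection{The coefficients}
Fix a conforming tetrahedral mesh $\pi_0$ of $\Omega$, whose closed elements we call \emph{cells}, and a number $\Lambda\ge1$. A \emph{weight} is a function $w$ that equals a positive constant $w_K$ on each cell $K$. A Hermitian matrix field $W$ is \emph{admissible with weight $w$} if
\[
\Lambda^{-1}w_KI\le W\le\Lambda w_KI,\qquad|\nabla W|\le\Lambda w_K\qquad\text{in each cell }K .
\]
We assume that $\eps$ and $\mu$ are admissible with weights $w^\eps$ and $w^\mu$. No bounds are imposed on these weights. Put $m=\max_Kw^\eps_Kw^\mu_K$, and let
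\[
\|v\|_{w,D}^2=\int_{D\cap\Omega}w|v|^2,\qquad\|v\|_w=\|v\|_{w,\Omega},\qquad\|v\|_{s,w}^2=\sum_Kw_K\|v\|_{H^s(K)}^2 .
\]

For $x\in\overline\Omega$, the cells containing $x$ form a graph in which two cells are joined if they share a face. This graph is connected, since $\Omega$ is Lipschitz. In the \emph{electric case}, if $x\in\partial\Omega$, we add the exterior of $\Omega$ as a node of weight $+\infty$, joined to each cell that has a boundary face containing $x$. In the \emph{magnetic case} nothing is added. A weight is \emph{quasi-monotone at $x$} if, for every $t$, the nodes of weight at least $t$ form a connected or empty subgraph. This is automatic unless $x$ lies on an edge of $\pi_0$.

\smallskip
{\bf Condition 2.1.} $w^\eps$ is quasi-monotone (electric case) at the interior points of all edges of $\pi_0$.

{\bf Condition 2.2.} $w^\eps$ is quasi-monotone (electric case) at all vertices of $\pi_0$.

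{\bf Condition 2.3.} $w^\mu$ is quasi-monotone (magnetic case) at the interior points of all edges of $\pi_0$.
\smallskip

Quasi-monotonicity at $x$ says that each cell $K\ni x$ is linked to any node of maximal weight by a chain of cells of weight at least $w_K$. It is inherited by every conforming refinement of $\pi_0$. Indeed, the fine elements that contain $x$ and lie in one cell are connected through faces, and each coarse face through $x$ contains a fine face through $x$.

\subsection{Weak forms}
Let $V=H_0(\curl,\Omega)$ and
\[
a(u,v)=(\mu^{-1}\curl u,\curl v),\qquad\|v\|_a^2=a(v,v),\qquad\|v\|_\eps^2=(\eps v,v).
\]
The curl-free fields in $V$ form the space $\nabla U$, where $U$ consists of the functions in $H^1(\Omega)$ that are constant on each component of $\partial\Omega$. Let $X$ be the $\eps$-orthogonal complement of $\nabla U$ in $V$, and let $Q:V\to X$ be the $\eps$-orthogonal projection, so that $\curl Qv=\curl v$. Since $X$ is compactly embedded in $L^2$ (see \cite{hiptmair}), the problem
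\begin{equation}\label{ev}
a(u,v)=\lambda(\eps u,v)\qquad\forall v\in V
\end{equation}
has positive eigenvalues $\lambda_1\le\lambda_2\le\cdots\to\infty$, with eigenfunctions $u_j$ forming an $a$-orthonormal basis of $X$. Put $S_k=\operatorname{span}\{u_1,\dots,u_k\}$. We count only positive eigenvalues.

\begin{lemma}\label{weyl}
For all weights, $m\lambda_k\lesssim k^{2/3}$.
\end{lemma}
\begin{proof}
Let the cell $K$ attain the maximum $m$. Place in $K$ disjointly supported copies of one smooth, compactly supported, divergence-free field, $k$ in number and scaled to a size comparable to $k^{-1/3}$. Every $v$ in their span has $\|v\|_a^2\lesssim k^{2/3}\|v\|_0^2/w_K^\mu$. It is also orthogonal in $L^2(K)$ to all gradients, so $w^\eps_K\|v\|_0^2\lesssim\|Qv\|_\eps^2$. The min-max principle in $X$ gives the claim.
\end{proof}

{\bf Remark 2.1.} There is no converse bound. Take two disjoint, linked polyhedral solid tori in a ball inside $\Omega$. Let $w^\eps=\kappa>1$ on the first, $w^\mu=\kappa$ on the second, and let all other values be $1$. Conditions 2.1--2.3 hold and $m=\kappa$. Fix $v\in V$ whose curl is supported in the second torus and has nonzero flux. Then $v$ is not a gradient on the first torus, so $\|Qv\|_\eps^2\gtrsim\kappa$, while $\|v\|_a^2\lesssim\kappa^{-1}$. Hence $m\lambda_1\lesssim\kappa^{-1}$.

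\subsection{Edge element discretizations and a two-sided estimate}
Let $\pi_h$ be a conforming tetrahedral refinement of $\pi_0$ with mesh size $h$ and shape regularity constant at most $\Lambda$. Fix $N\ge0$. Let $V_h\subset V$ be the N\'ed\'elec space with local fields in $P_N^3+x\times P_N^3$, and let $U_h\subset U$ be the Lagrange space of degree $N+1$. The curl-free fields in $V_h$ form $\nabla U_h$.

We also use an enriched pair of spaces. Let $\psi_b$ be the nodal basis functions of degree $N+1$, and $\phi_b$ the piecewise linear hat functions. For a vertex $z$ of $\pi_0$ and an edge $[z,b]$ of $\pi_h$ put
\[
\psi_{zb}=\psi_z\phi_b/(1-\phi_z).
\]
These functions are bounded, continuous except at $z$, and have gradient $O(|x-z|^{-1})$. Thus they lie in $H^1(\Omega)$, and $\sum_b\psi_{zb}=\psi_z$. If $[z,b]\not\subset\partial\Omega$, then $\psi_{zb}$ vanishes on $\partial\Omega$. Define
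\[
U_h^+=U_h+\operatorname{span}\{\psi_{zb}:[z,b]\not\subset\partial\Omega\},\qquad V_h^+=V_h+\nabla U_h^+ .
\]
The added functions do not depend on the coefficients, and their number is bounded independently of $h$. The rest of this section applies to either pair.

Let $X_h$ be the $\eps$-orthogonal complement of $\nabla U_h$ in $V_h$. Let $\lambda_{1,h}\le\lambda_{2,h}\le\cdots$ be the positive eigenvalues of (\ref{ev}) posed on $V_h$, with $a$-orthonormal eigenfunctions $u_{j,h}\in X_h$. We set $\lambda_{k,h}=\infty$ if $k>\dim X_h$. Introduce a magnetic and an electric error quantity,
\[
\alpha_{k,h}=\sup_{0\ne u\in S_k}\inf_{v_h\in V_h}\frac{\|u-v_h\|_a}{\|u\|_a},\qquad
\beta_{k,h}=\sup_{0\ne v_h\in X_h}\frac{\|v_h-Qv_h\|_\eps}{\|Qv_h\|_{(\lambda_k)}},
\]
where $\|v\|_{(\lambda)}^2=\|v\|_\eps^2+\lambda^{-1}\|v\|_a^2$. The second is a scaled form of the usual gap between discretely and exactly divergence-free fields (see \cite{boffi,hiptmair}).

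\begin{lemma}\label{two}
Write $\alpha=\alpha_{k,h}$ and $\beta=\beta_{k,h}$. Then $\lambda_{k,h}\ge(1-2\beta^2)\lambda_k$. If $\alpha^2\le1/2$, then $\lambda_{k,h}\le(1+2\alpha^2)\lambda_k$ and
\begin{equation}\label{best}
\inf_{v_h\in V_h}\|u-v_h\|_{(\lambda_k)}\le(2\alpha+3\beta)\|u\|_{(\lambda_k)}\qquad\forall u\in S_k .
\end{equation}
\end{lemma}
\begin{proof}
For the first claim we may assume $k\le\dim X_h$. Choose $v_h$ in the span of $u_{1,h},\dots,u_{k,h}$ with $\|v_h\|_a=1$ and $Qv_h\perp S_{k-1}$. Then $\|Qv_h\|_\eps^2\le\lambda_k^{-1}$, and
\[
\lambda_{k,h}^{-1}\le\|v_h\|_\eps^2=\|Qv_h\|_\eps^2+\|v_h-Qv_h\|_\eps^2\le(1+2\beta^2)\lambda_k^{-1}.
\]

Next define $P_h:X\to X_h$ by $a(P_hu-u,v_h)=0$ for all $v_h\in V_h$. On $S_k$ we have $a(P_hu,u)=\|P_hu\|_a^2\ge(1-\alpha^2)\|u\|_a^2$. So for $u\in S_k$ there is a unique $u'\in S_k$ such that $v_h=P_hu'$ satisfies
\begin{equation}\label{mom}
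a(v_h-u,u_j)=0,\qquad j\le k .
\end{equation}
From $\|v_h\|_a^2=a(u,u')$ and (\ref{mom}) we obtain
\[
\|v_h\|_a^2\le\frac{\|u\|_a^2}{1-\alpha^2}\le(1+2\alpha^2)\|u\|_a^2,\qquad\|v_h-u\|_a^2\le2\alpha^2\|u\|_a^2 .
\]
By (\ref{ev}) and (\ref{mom}), $u$ is also the $\eps$-orthogonal projection of $v_h$ onto $S_k$. Hence $\|v_h\|_\eps^2\ge\|u\|_\eps^2\ge\|u\|_a^2/\lambda_k$. The fields $v_h$ fill a $k$-dimensional subspace of $X_h$, and the min-max principle gives the upper bound.

Finally, $Qv_h-u\in X$ is orthogonal to $S_k$, so
\[
\|Qv_h-u\|_{(\lambda_k)}^2\le2\lambda_k^{-1}\|v_h-u\|_a^2\le4\alpha^2\|u\|_{(\lambda_k)}^2 .
\]
Moreover $\|v_h-Qv_h\|_{(\lambda_k)}\le\beta(1+2\alpha)\|u\|_{(\lambda_k)}$. This proves (\ref{best}).
\end{proof}

\section{Error estimates independent of the contrast}
\subsection{Regularity}
In this subsection $W$ is admissible with weight $w$, and $v$ satisfies one of the following.
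\begin{itemize}
\item Electric case: $v\in H_0(\curl,\Omega)$ and $(Wv,\nabla q)=0$ for all $q\in H_0^1(\Omega)$.
\item Magnetic case: $v\in H(\curl,\Omega)$ and $(Wv,\nabla q)=0$ for all $q\in H^1(\Omega)$.
\end{itemize}
Let $\Sigma$ be the union of all faces of $\pi_0$, and $\rho=\dist(\cdot,\Sigma)$. We shall show that $w|v|^2$ cannot concentrate near $\Sigma$.

For $x\in\Sigma$ let $d(x)$ be the distance from $x$ to the closed simplices of $\pi_0$, of all dimensions, that do not contain $x$. Within $B(x,d(x))$, each cell and $\Omega$ itself coincide with cones with apex $x$. We call $B(x,R)$ \emph{regular} if $x\in\Sigma$ and $2R\le d(x)$. There are $A_0\ge1$ and $r_0>0$ such that
\begin{equation}\label{cover}
\begin{array}{l}
\text{for $x\in\Sigma$ and $r\le r_0$, the ball $B(x,r)$ lies in a regular ball}\\
\text{whose radius is between $r$ and $A_0r$.}
\end{array}
\end{equation}
To see this, note that $d(x)\ge c\dist(x,\partial S)$ if $x$ is in the relative interior of a face or edge $S$. If $B(x,r)$ is not regular, move its centre to the nearest point of $\partial S$ and multiply its radius by $1+2/c$. After at most two such steps the ball is regular.

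\begin{lemma}\label{local}
Let $B_R=B(x,R)$ be regular. If $x$ is not a vertex of $\pi_0$ and $w$ is quasi-monotone at $x$, then
\begin{equation}\label{loc1}
\|v\|_{w,B_R}\lesssim\|(\rho/R)^{1/4}v\|_{w,B_{2R}}+R\|\curl v\|_{w,B_{2R}} .
\end{equation}
If $x$ is a vertex, then for every weight
\begin{equation}\label{loc2}
\|v\|_{w,B_R}\lesssim\|v\|_{w,B_{2R}\setminus B_R}+R\|\curl v\|_{w,B_{2R}} .
\end{equation}
\end{lemma}
\begin{proof}
Take $x$ as the origin and use the classical Poincar\'e operator
\begin{equation}\label{poin}
y(\xi)=\int_0^1t\,(\curl v)(t\xi)\times\xi\,dt .
\end{equation}
The weight is invariant under these dilations. Since $\int_0^1t\cdot t^{-3/2}dt=2$, Minkowski's inequality gives
\begin{equation}\label{ybound}
\|y\|_{w,B_{2R}}\le4R\|\curl v\|_{w,B_{2R}} .
\end{equation}
For smooth $v$ we have $v=y+\nabla p$ with $p(\xi)=\int_0^1v(t\xi)\cdot\xi\,dt$. By density, $v=y+\nabla p$ holds in general with some $p\in H^1(\Omega\cap B_{2R})$. In the electric case with $x\in\partial\Omega$, approximation by fields in $C_0^\infty(\Omega)^3$ shows that we may take $p=0$ on $\partial\Omega$.

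Suppose first that $x$ is not a vertex. Let $c=0$ in the electric case with $x\in\partial\Omega$. Otherwise let $c$ be the mean of $p$ over $K^*\cap B_{2R}$, where $K^*\ni x$ has maximal weight. The sets $K\cap B_{2R}$ have finitely many shapes up to similarity. Apply the Sobolev--Poincar\'e and trace inequalities along a chain that links $K$ to $K^*$ or to the exterior. This gives the scale invariant bound
\[
\|p-c\|_{L^2(K\cap B_{2R})}\lesssim\sum_{K':\,w_{K'}\ge w_K}\|\nabla p\|_{L^{6/5}(K'\cap B_{2R})} .
\]
We multiply by $w_K^{1/2}$ and use H\"older's inequality with $\|\rho^{-1/4}\|_{L^3(B_{2R})}\lesssim R^{3/4}$. The result is
\[
R^{-1}\|p-c\|_{w,B_{2R}}\lesssim\|(\rho/R)^{1/4}\nabla p\|_{w,B_{2R}} .
\]
Let $\eta\in C_0^\infty(B_{2R})$ equal $1$ on $B_R$, with $0\le\eta\le1$ and $|\nabla\eta|\lesssim1/R$. The test function $q=\eta^2(p-c)$ yields
\[
\|\eta v\|_w\lesssim\|y\|_{w,B_{2R}}+R^{-1}\|p-c\|_{w,B_{2R}} .
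\]
Together with $\nabla p=v-y$ and (\ref{ybound}), this proves (\ref{loc1}).

Now let $x$ be a vertex. Choose $R'\in(R,2R)$ such that $p$ restricts to an $H^1$ function on $\Omega\cap\partial B_{R'}$, with the same boundary condition as $p$, and
\[
R\int_{\Omega\cap\partial B_{R'}}w|\nabla p|^2\le\|\nabla p\|_{w,B_{2R}\setminus B_R}^2 .
\]
The function $\tilde p(\xi)=p(R'\xi/|\xi|)$ lies in $H^1(\Omega\cap B_{R'})$, and spherical coordinates give
\[
\|\nabla\tilde p\|_{w,B_{R'}}^2\le R'\int_{\Omega\cap\partial B_{R'}}w|\nabla p|^2\le2\|\nabla p\|_{w,B_{2R}\setminus B_R}^2 .
\]
We test with $q=p-\tilde p$, extended by zero. Since $\nabla q=v-y-\nabla\tilde p$ in $B_{R'}$, we get $\|v\|_{w,B_{R'}}\lesssim\|y\|_{w,B_{R'}}+\|\nabla\tilde p\|_{w,B_{R'}}$, and (\ref{loc2}) follows.
\end{proof}

\begin{theorem}\label{reg}
There is $s\in(0,1/2)$, depending only on $\pi_0$ and $\Lambda$, with the following property in both cases. If $w$ is quasi-monotone at the interior points of all edges, then
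\[
\|v\|_{s,w}\lesssim L^{-s}\big(\|v\|_w+L\|\curl v\|_w\big)\qquad\text{for }0<L\le1 .
\]
\end{theorem}
\begin{proof}
Put $E(r)=\|v\|_{w,\{\rho<r\}}^2$, $F=\|\curl v\|_w^2$ and $\mathcal N=\|v\|_w+L\|\curl v\|_w$. With $A=8A_0$, we claim that for all $r$ below a threshold depending only on $\pi_0$,
\begin{equation}\label{sum}
E(r)\le C\int_{\Omega\cap\{\rho<Ar\}}(\rho/r)^{1/2}w|v|^2+Cr^2F .
\end{equation}
Let $D$ be the part of $\{\rho<r\}$ outside the balls $B(z,4A_0r)$ around the vertices $z$ of $\pi_0$. Choose a maximal $r$-separated set $\{x_i\}$ among the points of $\Sigma$ at distance at least $3A_0r$ from the vertices. The balls $B(x_i,2r)$ cover $D$. By (\ref{cover}) they lie in regular balls of radius at most $2A_0r$. These are not centred at vertices, and their doubles have bounded overlap. Summing (\ref{loc1}), we bound $\|v\|_{w,D}^2$ by the right side of (\ref{sum}). To each ball $B(z,4A_0r)$ we apply (\ref{loc2}). A point of the corresponding shell either lies in $D$ or satisfies $r\le\rho<Ar$. This proves (\ref{sum}).

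We now use Widman's hole-filling device \cite{widman}. Fix $\gamma<1$ with $C\gamma^{1/2}\le1/2$ and split the integral in (\ref{sum}) at $\rho=\gamma r$. Since $E(\gamma r)\le E(r)$, we obtain $E(\gamma r)\le C'\big(E(Ar)-E(\gamma r)+r^2F\big)$, that is,
\[
E(\gamma r)\le\theta\big(E(Ar)+r^2F\big),\qquad\theta=C'/(1+C')<1 .
\]
Choose $s\in(0,1/2)$ with $(\gamma/A)^{4s}>\theta$. Iteration gives
\begin{equation}\label{decay}
E(r)^{1/2}\lesssim(r/L)^{2s}\mathcal N,\qquad0<r\le L .
\end{equation}

For a field $y$ compactly supported inside a cell $K$ there is the interior estimate
\[
\|y\|_{H^1}\lesssim\|y\|_0+\|\curl y\|_0+w_K^{-1}\|\dv(Wy)\|_0 .
\]
Indeed, extend $W/w_K$ to $\mathbb R^3$ by the nearest point projection onto $K$. Then use the Helmholtz decomposition in $\mathbb R^3$ and $H^2$ regularity for a scalar equation with Lipschitz coefficients.

Let $0\le\chi_r\le1$ vanish where $\rho<r/2$ and equal $1$ where $\rho>r$, with $|\nabla\chi_r|\lesssim1/r$. For $r\le L$, the interior estimate and (\ref{decay}) give
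\[
\|\chi_rv\|_{1,w}\lesssim\mathcal N/r,\qquad\|v-\chi_rv\|_w\lesssim(r/L)^{2s}\mathcal N .
\]
Consider $\mathcal K(t)=\inf_y(\|v-y\|_w^2+t^2\|y\|_{1,w}^2)^{1/2}$, where $y$ runs over the cellwise $H^1$ fields. For $t\le L$, the choice $r=L(t/L)^{1/(1+2s)}$ shows that $\mathcal K(t)\lesssim(t/L)^{2s/(1+2s)}\mathcal N$. For $t>L$ we use $\mathcal K(t)\le\mathcal N$. The square $\mathcal K^2$ is the weighted sum of the corresponding quantities on the cells, and $2s/(1+2s)>s$. Real interpolation on each cell therefore gives
\[
\|v\|_{s,w}^2\lesssim\int_0^\infty t^{-2s-1}\mathcal K(t)^2\,dt\lesssim L^{-2s}\mathcal N^2 .
\]
This ends the proof.
\end{proof}

\subsection{Error estimates for the eigenvalues}
The vertex condition enters only through the next lemma. For $U_h$, its proof is the localization argument of Veeser \cite{veeser} in the weighted form of \cite{tv}.

\begin{lemma}\label{grad}
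Let $v_h\in V_h$, $p\in U$ and $v=v_h-\nabla p$, and suppose $\|v\|_{t,w}<\infty$ for a fixed $t\in(0,1]$. If $w$ satisfies Conditions 2.1 and 2.2, there is $p_h\in U_h$ with
\[
\|\nabla(p-p_h)\|_w\lesssim h^t\|v\|_{t,w}+h\|\curl v\|_w .
\]
If $w$ satisfies only Condition 2.1, the same holds with $p_h\in U_h^+$.
\end{lemma}
\begin{proof}
For $T\in\pi_h$, let $p_T\in P_{N+1}$ minimize $e_T=\|\nabla(p-p_T)\|_{0,T}$ and have the same mean as $p$. Apply (\ref{poin}) to $v_h$, with the origin in $T$. It produces a local N\'ed\'elec field $y_T$ with $v_h-y_T\in\nabla P_{N+1}$ and $\|y_T\|_{0,T}\le2h_T\|\curl v\|_{0,T}$. The mean $\bar v_T$ of $v$ also lies in $\nabla P_{N+1}$. Hence
\begin{equation}\label{eT}
e_T\le\|y_T\|_{0,T}+\|v-\bar v_T\|_{0,T}\lesssim h_T\|\curl v\|_{0,T}+h_T^t|v|_{H^t(T)} .
\end{equation}
The trace, Poincar\'e and inverse inequalities give the pointwise bounds
\begin{equation}\label{jump}
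|p_T-p_{T'}|\lesssim h_T^{-1/2}(e_T+e_{T'}),\qquad|p_T-p|\lesssim h_T^{-1/2}e_T .
\end{equation}
The first holds on a common face of $T$ and $T'$. The second holds on a boundary face of $T$, where $p$ is constant.

Define $p_h=\sum_bc_b\psi_b$ as follows. At a boundary node $b$, let $c_b$ be the boundary value of $p$. At an interior node, let $c_b=p_{T_b}(b)$, where $T_b\ni b$ has maximal weight. Any $T\ni b$ is linked to $T_b$, or to the exterior, by a chain of boundedly many elements that contain $b$ and have weight at least $w|_T$. Using (\ref{jump}) along these chains and $\|\nabla\psi_b\|_{0,T}\lesssim h_T^{1/2}$, we get
\[
w|_T\,\|\nabla(p_T-p_h)\|_{0,T}^2\lesssim\sum_{T'\cap T\ne\emptyset}w|_{T'}\,e_{T'}^2 .
\]
Summation and (\ref{eT}) prove the first claim.

For the second, replace the term $c_z\psi_z$ at each vertex $z$ of $\pi_0$ by $\sum_bc_{zb}\psi_{zb}$. If $[z,b]\subset\partial\Omega$, let $c_{zb}$ be the boundary value of $p$. Otherwise let $c_{zb}=p_{T^*}(z)$, where $T^*$ has maximal weight among the elements containing $[z,b]$. Then $p_h\in U_h^+$. The contribution of $z$ to $p_T-p_h$ on $T$ is $\sum_{b\in T}(p_T(z)-c_{zb})\psi_{zb}$, and $\|\nabla\psi_{zb}\|_{0,T}\lesssim h_T^{1/2}$ by scaling. The chains are now supplied by quasi-monotonicity at the midpoint of $[z,b]$, which is not a vertex of $\pi_0$. All their connecting faces contain $z$, so the argument is unchanged.
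\end{proof}

We can now prove the main result.

\begin{theorem}\label{main}
There are $s,c_0,C>0$, depending only on $\pi_0$, $\Lambda$ and $N$, such that the following holds whenever $hk^{1/3}\le c_0$.

{\rm(a)} Under Conditions 2.1 and 2.2, and for arbitrary $w^\mu$, we have $\beta_{k,h}\le C(hk^{1/3})^s$ and
\begin{equation}\label{lower}
\lambda_{k,h}\ge\big(1-C(hk^{1/3})^{2s}\big)\lambda_k .
\end{equation}
If $V_h^+$ is used instead of $V_h$, Condition 2.1 alone suffices.

{\rm(b)} Under Condition 2.3, for arbitrary $w^\eps$ and for either space, we have $\alpha_{k,h}\le C(hk^{1/3})^s$ and
\begin{equation}\label{upper}
\lambda_{k,h}\le\big(1+C(hk^{1/3})^{2s}\big)\lambda_k .
\end{equation}
\end{theorem}
\begin{proof}
By Lemma \ref{two} it suffices to bound $\beta_{k,h}$ and $\alpha_{k,h}$. Let $L=k^{-1/3}$. We may assume $h\le L$, and Lemma \ref{weyl} gives $L^2m\lambda_k\lesssim1$.

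(a) Let $w=w^\eps$, $v_h\in X_h$ and $v=Qv_h=v_h-\nabla p$. Both $v_h$ and $v$ are $\eps$-orthogonal to $\nabla U_h$. Thus $\|\nabla p\|_\eps\le\|\nabla(p-p_h)\|_\eps$ for every $p_h\in U_h$. Lemma \ref{grad} and the electric case of Theorem \ref{reg} give
\[
\|v_h-v\|_\eps\lesssim(h/L)^s\big(\|v\|_w+L\|\curl v\|_w\big).
\]
Since $w^\eps\le m/w^\mu$, we have $L^2\|\curl v\|_w^2\lesssim L^2m\|v\|_a^2\lesssim\|v\|_a^2/\lambda_k$. This is the bound for $\beta_{k,h}$. For $V_h^+$, subtract the added gradients from both $v_h$ and $\nabla p$ before applying Lemma \ref{grad}.

(b) Let $w=w^\mu$, $u=\sum_{j\le k}c_ju_j$ and $H=\mu^{-1}\curl u$. Then $H$ falls under the magnetic case with $W=\mu$, and $\curl H=\eps\sum_j\lambda_jc_ju_j$. Hence
\[
\|H\|_w\lesssim\|u\|_a,\qquad L^2\|\curl H\|_w^2\lesssim L^2m\lambda_k\|u\|_a^2\lesssim\|u\|_a^2 .
\]
By Theorem \ref{reg} and admissibility, $B=\curl u=\mu H$ satisfies $\|B\|_{s,1/w}\lesssim L^{-s}\|u\|_a$. In particular $B\in L^p(\Omega)^3$ for some $p>2$.

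Let $\Pi$ be the lowest order Raviart--Thomas interpolation. On each element it is bounded on the divergence-free fields in $L^p$, $p>2$ (see \cite[Chapter 17]{egbook}). By the Sobolev embedding and scaling, $\|B-\Pi B\|_{0,T}\lesssim h_T^s|B|_{H^s(T)}$. This estimate involves one element only, so
\[
\|B-\Pi B\|_{1/w}\lesssim(h/L)^s\|u\|_a .
\]
It remains to check that $\Pi B\in\curl V_h$. The commuting mollifiers of \cite{eg} provide $u^n\in C_0^\infty(\Omega)^3$ with $\curl u^n\to B$ in $L^p$. The field $\Pi\curl u^n$ is the curl of the edge interpolant of $u^n$, and $\curl V_h$ is closed.
\end{proof}

For nonmagnetic media, uniform convergence without a rate needs no condition on the arrangement. A bounded contrast in $\mu$ can be absorbed in $\Lambda$, so we take $w^\mu\equiv1$.

\begin{theorem}\label{nonmag}
Let $w^\mu\equiv1$ and fix $k$. For the spaces $V_h$, we have $\alpha_{k,h}+\beta_{k,h}\to0$ and $\lambda_{k,h}/\lambda_k\to1$ as $h\to0$, uniformly over all admissible coefficients and all weights $w^\eps$.
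\end{theorem}
\begin{proof}
Theorem \ref{main}(b) bounds $\alpha_{k,h}$. Scale $\eps$ so that $\max w^\eps=1$; then $\lambda_k\lesssim k^{2/3}$. Consider any sequence of meshes with $h_n\to0$, of coefficients $\eps_n,\mu_n$, and of fields $v_n\in X_{h_n}$ with $\|\curl v_n\|_0=1$. It suffices to show that $\|v_n-Q_nv_n\|_{\eps_n}\to0$ along a subsequence.

The regular decomposition (see \cite{hp}) and the unweighted Friedrichs inequality give $v_n=y_n+\nabla p_n$ with $p_n\in U$ and $\|y_n\|_{H^1}\lesssim1$. By Lemma \ref{grad} with $w\equiv1$, the $L^2$ distance from $\nabla p_n$ to $\nabla U_{h_n}$ is $O(h_n)$. Therefore
\[
\|Q_nv_n\|_{\eps_n}=\inf_{p\in U}\|y_n-\nabla p\|_{\eps_n},\qquad
\|v_n\|_{\eps_n}\le\inf_{p\in U_{h_n}}\|y_n-\nabla p\|_{\eps_n}+Ch_n .
\]
Pass to a subsequence along which $y_n\to y$ in $L^2$, the weights converge, and $\eps_n/w^{\eps_n}$ converges uniformly on each cell. Then $\eps_n$ converges uniformly to a semidefinite field $\eps_\infty$, and $\eps_n\ge(1-o(1))\eps_\infty$. Put $J=\inf_{p\in U}\|y-\nabla p\|_{\eps_\infty}$. The last matrix inequality gives $\liminf\|Q_nv_n\|_{\eps_n}\ge J$. Approximating a fixed $p\in U$ from $U_{h_n}$ gives $\limsup\|v_n\|_{\eps_n}\le J$. The claim follows from Pythagoras' theorem, and Lemma \ref{two} completes the proof.
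\end{proof}

\section{Multigrid schemes based on shifted inverse iteration}
\subsection{Multigrid schemes}
Let $\lambda=\lambda_k=\cdots=\lambda_{k+q-1}$ have multiplicity $q$ and eigenspace $M$. Let $g\in(0,1]$ bound its relative gap:
\[
|\lambda_j/\lambda-1|\ge g\qquad\text{whenever }\lambda_j\ne\lambda .
\]
The meshes $\pi_{h_0},\pi_{h_1},\dots$ need not be nested.

\smallskip
\noindent{\bf Scheme 4.1} (see \cite{han,yang}).\\
{\bf Step 1.} On the coarse mesh compute $(\lambda^0,u^0)=(\lambda_{k,h_0},u_{k,h_0})$.\\
{\bf Step 2.} For $i=1,\dots,l$, choose a shift $\sigma\in\{\lambda^0,\dots,\lambda^{i-1}\}$ and find $u'\in V_{h_i}$ with
\begin{equation}\label{shift}
a(u',v)-\sigma(\eps u',v)=(\eps u^{i-1},v)\qquad\forall v\in V_{h_i}.
\end{equation}
Set $u^i=u'/\|u'\|_a$ and $\lambda^i=\|u^i\|_\eps^{-2}$.
\smallskip

The choice $\sigma=\lambda^{i-1}$ is the Rayleigh quotient iteration of \cite{han}, and $\sigma=\lambda^{\min(i-1,i_0)}$ is the iteration with fixed shift. As there, we assume that the systems (\ref{shift}) are nonsingular.

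\subsection{Error analysis}
In this subsection $\|\cdot\|=\|\cdot\|_{(\lambda)}$, distances are taken in this norm, and the constants in $\lesssim$ depend only on $g$. Let $M_h$ be the span of $u_{k,h},\dots,u_{k+q-1,h}$, let $E_h$ be the $\eps$-orthogonal projection onto $M_h$, and put
\[
\delta_h=\sup_{u\in M,\ \|u\|=1}\dist(u,V_h).
\]
For $u\in M$ and $v\in V$ we have $\|v\|_a^2-\lambda\|v\|_\eps^2=\|v-u\|_a^2-\lambda\|v-u\|_\eps^2$ and $\|u\|^2=2\|u\|_\eps^2$. Consequently, if $\|v\|=1$ and $\dist(v,M)\le1/4$, then
\begin{equation}\label{ray}
\|v\|_\eps\ge\frac14,\qquad\Big|\frac{\|v\|_a^2}{\lambda\|v\|_\eps^2}-1\Big|\le16\dist(v,M)^2 .
\end{equation}
The next lemma is a scale invariant version of the basic estimate in \cite{han,yang}.

\begin{lemma}\label{step}
Suppose that $|\lambda_{j,h}/\lambda_j-1|\le g/16$ for $j\le k+q$, and that $\delta_h$ is small in terms of $g$. Then every unit vector of $M$ or $M_h$ has distance $\lesssim\delta_h$ from the other space. Suppose also that $|\sigma/\lambda-1|\le g/4$, and that $u'\in V_h$ solves the nonsingular system (\ref{shift}) with data $f$ in place of $u^{i-1}$, where $E_hf\ne0$. Then
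\[
\dist\Big(\frac{u'}{\|u'\|},M\Big)\lesssim\delta_h+\big(|\sigma/\lambda-1|+\delta_h^2\big)\frac{\|f-E_hf\|_\eps}{\|E_hf\|_\eps}.
\]
\end{lemma}
\begin{proof}
We expand in a basis of $V_h$ of discrete eigenfunctions, including those for the eigenvalue zero. Every discrete eigenvalue $t$ not associated with $M_h$ satisfies $|t-\lambda|\ge g\lambda/2$. Hence
\begin{equation}\label{gap}
t+\lambda\lesssim|t-\lambda|\le2|t-\sigma| .
\end{equation}
Let $u\in M$ have norm one, and let $y\in V_h$ be its best approximation. By (\ref{ev}), $|\lambda^{-1}a(y,v)-(\eps y,v)|\le\delta_h\|v\|$ for $v\in V_h$. Take for $v$ the field $y-E_hy$ with each component multiplied by the sign of $t-\lambda$. Then (\ref{gap}) gives $\|y-E_hy\|\lesssim\delta_h$, so $\dist(u,M_h)\lesssim\delta_h$. Since $\dim M=\dim M_h$, the two one-sided gaps between these spaces are equal. By (\ref{ray}), the eigenvalues associated with $M_h$ have relative error $\lesssim\delta_h^2$.

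The coefficients of $u'$ are those of $f$ divided by $t-\sigma$. Therefore
\[
\lambda\|u'-E_hu'\|\lesssim\|f-E_hf\|_\eps,\qquad\|E_hf\|_\eps\lesssim\lambda\big(|\sigma/\lambda-1|+\delta_h^2\big)\|u'\| .
\]
Combining these with $\dist(E_hu',M)\lesssim\delta_h\|u'\|$ proves the lemma.
\end{proof}

\begin{theorem}\label{mg}
Assume one of the following:
\begin{itemize}
\item[{\rm(i)}] Conditions 2.1--2.3 hold;
\item[{\rm(ii)}] Conditions 2.1 and 2.3 hold, and the spaces $V_h^+$ are used;
\item[{\rm(iii)}] $w^\mu\equiv1$.
\end{itemize}
Let $\vartheta\in(0,1)$. There is $H_0>0$, depending only on $\pi_0,\Lambda,N,k+q,g$ and $\vartheta$, such that if all $h_i\le H_0$, then for every $l$
\[
\dist\Big(\frac{u^l}{\|u^l\|},M\Big)\lesssim\eta_l,\qquad\Big|\frac{\lambda^l}{\lambda}-1\Big|\lesssim\eta_l^2,\qquad\text{where }\eta_l=\max_{0\le i\le l}\vartheta^{l-i}\delta_{h_i}.
\]
The constants in these estimates depend only on $g$.
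\end{theorem}
\begin{proof}
We use Theorems \ref{main} and \ref{nonmag}, and (\ref{best}) with index $k+q-1$. For any small $\bar\delta>0$ they provide $H_0$, independent of the weights, such that the mesh hypotheses of Lemma \ref{step} hold and $\delta_h\le\bar\delta$ for all $h\le H_0$.

Let $e_i=\dist(u^i/\|u^i\|,M)$. Lemma \ref{step} and (\ref{ray}) give a constant $C_1=C_1(g)$ such that $e_0\le C_1\delta_{h_0}$ and
\[
e_i\le C_1\delta_{h_i}+C_1\Big(\max_{j<i}e_j^2+\delta_{h_i}^2\Big)(e_{i-1}+\delta_{h_i}),
\]
as long as $e_0,\dots,e_{i-1}$ and $\bar\delta$ are small in terms of $g$. Suppose that $e_j\le2C_1\eta_j$ for $j<i$. Since $\eta_j\le\bar\delta$ and $\eta_{i-1}\le\eta_i/\vartheta$, we get
\[
e_i\le C_1\eta_i+C_1(4C_1^2+1)(2C_1/\vartheta+1)\,\bar\delta^2\eta_i\le2C_1\eta_i
\]
if $\bar\delta$ is small in terms of $g$ and $\vartheta$. The first estimate follows by induction, and the second by (\ref{ray}).
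\end{proof}

{\bf Remark 4.1.} If $\delta_{h_i}\ge\vartheta\delta_{h_{i-1}}$, as in Condition 3.3 of \cite{han}, then $\eta_l=\delta_{h_l}$ and the eigenfunction error is quasi-optimal. In cases (i) and (ii), the condition $h_i\ge\vartheta h_{i-1}$ gives $\eta_l\le C(h_l(k+q)^{1/3})^s$ with $C$ independent of the contrasts.

\section{Counterexamples}
In this section we show that the conditions of Theorem \ref{main} are necessary for the standard spaces $V_h$. Suppose that a weight $w$ is not quasi-monotone at some point, and let $t$ be a level at which the subgraph is disconnected. Let $G$ be the union of the cells with $w_K\ge t$. For $\kappa>1$ put $w_\kappa=\kappa$ on $G$ and $w_\kappa=1$ elsewhere.

\begin{theorem}\label{edge}
Let the failure occur at the interior points of an edge $e$, and let the meshes be quasi-uniform. There is $C_0$ such that, for every sufficiently large $\kappa$, there are $k$ and $c>0$ for which the following holds for all small $h$.

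{\rm(a)} In the electric case, with $\eps=w_\kappa I$ and $\mu=I$,
\[
\min_{j\le k}\lambda_{j,h}/\lambda_j\le1-c\,h^{C_0/\sqrt\kappa}.
\]

{\rm(b)} In the magnetic case, with $\eps=I$ and $\mu=w_\kappa I$,
\[
\max_{j\le k}\lambda_{j,h}/\lambda_j\ge1+c\,h^{C_0/\sqrt\kappa}.
\]
\end{theorem}
\begin{proof}
We use the edge singularities of \cite{cdn,kellogg}. Let $(r,\theta)$ be polar coordinates around $e$, and let $e_3$ be its direction. Consider
\[
-(w_\kappa\varphi')'=\nu^2w_\kappa\varphi
\]
in the angle $\theta$. The end conditions are periodic for an interior edge. For a boundary edge they are of Dirichlet type in (a) and of Neumann type in (b).

Take fixed test functions that are constant on each component of the disconnected subgraph, and zero on the component of the exterior if there is one. Their Rayleigh quotients are $O(1/\kappa)$. There is one such function in the Dirichlet case and a two-dimensional space of them otherwise. So the smallest positive $\nu$ satisfies $\nu\lesssim\kappa^{-1/2}$. Fix $\kappa$ so large that $\nu<s/2$. From now on constants may depend on $\kappa$. With a real eigenfunction $\varphi$, the functions
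\[
S=r^{-\nu}\varphi,\qquad\Psi=\nu^{-1}r^{-\nu}w_\kappa\varphi'
\]
are locally square integrable and satisfy $w_\kappa\nabla S=\curl(\Psi e_3)$ away from $e$.

We first show that some eigenfield is singular. In (a) let $v_j=u_j$ and $Y=X$. In (b) let $v_j=\mu^{-1}\curl u_j$, and let $Y$ be the $\mu$-orthogonal complement of the curl-free fields in $H(\curl,\Omega)$. In both cases the $v_j$ span a dense subspace of $Y$ in the graph norm; in (b) they are the singular vectors of the adjoint of $\mu^{-1}\curl$. For smooth $\zeta$ supported in a regular ball around the midpoint of $e$, put
\[
\ell_\zeta(v)=\int_\Omega\zeta\Psi e_3\cdot\curl v+v\cdot(w_\kappa S\nabla\zeta-\Psi\nabla\zeta\times e_3).
\]
This functional is bounded on $H(\curl,\Omega)$. If $\zeta$ vanishes near $e$ and $v\in Y$, integration by parts gives
\begin{equation}\label{van}
\ell_\zeta(v)=\int_\Omega w_\kappa v\cdot\nabla(\zeta S)=0 .
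\end{equation}
Here we used that, on $\partial\Omega$, $v\times n=0$ and $S=0$ in (a), and $\Psi=0$ in (b).

Fix such a cutoff $\chi$ equal to $1$ near the midpoint, and suppose that $\ell_\chi$ vanishes on $Y$. Apply it to the projection onto $Y$ of $v\in C_0^\infty(\Omega)^3$, which has the same curl as $v$. We obtain $|\int\chi\Psi e_3\cdot\curl v|\le C\|v\|_0$, so $\curl(\chi\Psi e_3)\in L^2$. This is false, since $\nabla S$ is of size $r^{-1-\nu}$. Hence $\ell_\chi(v_j)\ne0$ for some $j$.

Let $\Gamma_\delta$ be the $\delta$-neighbourhood of $e$. By (\ref{van}) we may multiply $\chi$ by a cutoff in $r$ at scale $\delta$ without changing $\ell_\chi(v_j)$. Thus $|\ell_\chi(v_j)|\le C(\delta^{1-\nu}+\delta^{-\nu}\|v_j\|_{0,\Gamma_\delta})$, and $\|v_j\|_{0,\Gamma_\delta}\ge c\delta^\nu$ for small $\delta$. On the other hand, a piecewise polynomial field $y_h$ of fixed degree satisfies $\|y_h\|_{0,\Gamma_\delta}\le C(\delta/h)\|y_h\|_0$. Taking $\delta=h^2$, we conclude that for small $h$ and all such $y_h$,
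\begin{equation}\label{bad}
\|v_j-y_h\|_0\ge c\,h^{2\nu}.
\end{equation}

Choose $k\ge j$ with $\lambda_k<\lambda_{k+1}$. In (a) let $y_i=P_hu_i$, with $P_h$ as in Lemma \ref{two}. The Gram matrix of $y_1,\dots,y_k$ in the form $a$ is at most the identity, and $(\eps y_i,u_i)=\|y_i\|_a^2/\lambda_i\ge(1-\alpha_{k,h}^2)/\lambda_i$. Ky Fan's maximum principle gives
\[
\sum_{i\le k}\frac1{\lambda_{i,h}}\ge\sum_{i\le k}\|y_i\|_\eps^2\ge\sum_{i\le k}\Big(\frac{1-2\alpha_{k,h}^2}{\lambda_i}+\|y_i-u_i\|_\eps^2\Big)\ge\sum_{i\le k}\frac1{\lambda_i}-Ch^{2s}+ch^{4\nu},
\]
by Theorem \ref{main}(b) and (\ref{bad}). Since $4\nu<2s$, this proves (a).

In (b) let $y_i=Qu_{i,h}$ for $i\le k$. These fields are $a$-orthonormal in $X$. So the numbers $t_n=\sum_{i\le k}|a(y_i,u_n)|^2$ lie in $[0,1]$ and have sum $k$. By Theorem \ref{main}(a),
\[
\sum_{i\le k}\frac1{\lambda_{i,h}}-Ch^{2s}\le\sum_{i\le k}\|y_i\|_\eps^2=\sum_n\frac{t_n}{\lambda_n}\le\sum_{n\le k}\frac1{\lambda_n}-\Big(\frac1{\lambda_k}-\frac1{\lambda_{k+1}}\Big)(1-t_j).
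\]
Now $1-t_j$ is the squared $a$-distance from $u_j$ to the span of the $y_i$, whose curls are piecewise polynomial. By (\ref{bad}) it is at least $ch^{4\nu}$, which proves (b).
\end{proof}

At a vertex the discrete potentials are continuous, whereas the exact ones need not be. Two regions of high permittivity that touch at a point are therefore short-circuited by the discretization. The next theorem turns this into a spurious eigenvalue.

\begin{theorem}\label{vertex}
Let $w$ satisfy Condition 2.1, and let the failure occur at a vertex $z$ in the electric case. For every $\theta>0$ there is a polyhedral set $D\subset\overline\Omega$ with the following property. Let $\eps=w_\kappa I$, and let $\mu=\kappa'I$ on $D$ and $\mu=I$ elsewhere. On every sufficiently fine mesh of a shape regular family that fits $\pi_0$ and $D$,
\[
\inf_{\kappa,\kappa'>1}\lambda_{1,h}/\lambda_1\le\theta .
\]
\end{theorem}
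\begin{proof}
Take $z$ as the origin, and let $\omega$ be the union of the cells containing it. For $\tau<1/2$, let $D$ be the union of the sets $\tau K$ over the cells $K\subset\omega$ not contained in $G$. Below, $c$ and $C$ are independent of $\tau,h,\kappa,\kappa'$.

We first show that for each fixed $\kappa$,
\begin{equation}\label{exact}
\liminf_{\kappa'\to\infty}\kappa'\lambda_1\ge c\tau^{-2}.
\end{equation}
Suppose the left side is finite. The space $X$ does not depend on $\kappa'$ and is compactly embedded in $L^2$. A limit of first eigenfunctions thus gives $u\in X$ with $\|u\|_\eps=1$, such that $B=\curl u$ is supported in $D$ and $\|B\|_0^2\le\liminf\kappa'\lambda_1$. Extended by zero, $B$ is divergence-free in $\mathbb R^3$. The field
\[
y(x)=-\int_1^\infty tB(tx)\times x\,dt
\]
is supported in $D$, and $\|y\|_0\le C\tau\|B\|_0\int_1^\infty t^{-3/2}dt$. We have $\curl(tB(tx)\times x)=\partial_t(t^2B(tx))$, and $t^2B(t\,\cdot)\to0$ in $L^1$ as $t\to\infty$. Hence $\curl y=B$, so $y\in V$ and $Qy=u$. Since $\eps=I$ on $D$, we get $1\le\|y\|_\eps\le C\tau\|B\|_0$, which is (\ref{exact}).

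We turn to the discrete problem. By Condition 2.1, the closed cones generated by different components of the disconnected subgraph meet only at the origin. So there is a function $f$, homogeneous of degree zero and smooth away from the origin, that equals $0$ on one of these cones and $1$ on the others. If $z\in\partial\Omega$, we take $f=0$ on the component of the exterior. Let $\eta$ be a fixed smooth cutoff, supported in $B(0,d(z)/2)$ and equal to $1$ near the origin. Put $\eta_\tau=\eta(\cdot/\tau)$, and let $v_h$ be the lowest order edge interpolant of the smooth field $f\nabla\eta_\tau\in V$.

The field $v_h$ vanishes outside $\tau\omega$ and on the cells of $G$ in $\omega$ where $f=0$. On those where $f=1$ it equals $\nabla I_h\eta_\tau$, with $I_h$ the linear interpolant. So $\curl v_h$ is supported in $D$. For small $h$,
\[
\kappa'\|v_h\|_a^2=\|\curl v_h\|_0^2\le2\|\nabla f\times\nabla\eta_\tau\|_0^2\le C/\tau .
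\]

Suppose that $p\in U_h$ satisfies $\nabla p=v_h$ on $G$, and consider the fixed shell $\omega\setminus\frac12\omega$. Since $p$ is continuous at the origin, in this shell it equals $p(0)-1$ on the cells of $G$ where $f=1$. It equals $p(0)$ on the cells of $G$ where $f=0$ and on the boundary faces through the origin. The Poincar\'e and trace inequalities on the shell, where $v_h=0$, give $\|v_h-\nabla p\|_0^2\ge c$.

Since $U_h$ is finite dimensional, it follows that $\min_{p\in U_h}\|v_h-\nabla p\|_\eps^2\ge c/2$ for large $\kappa$. Otherwise a limit of minimizers would contradict the last bound. For such $\kappa$ we have $\kappa'\lambda_{1,h}\le C/\tau$ for all $\kappa'$. By (\ref{exact}), $\lambda_{1,h}/\lambda_1\le C\tau$ for large $\kappa'$. It remains to choose $\tau$ small.
\end{proof}

To summarize, call $F\circ w$ a \emph{rescaling} of $w$ if $F$ is positive and nondecreasing. Rescaling changes the contrast and keeps the ordering of the materials. We say that (\ref{lower}) is \emph{robust for $w$} if, for every conforming refinement $\pi_1$ of $\pi_0$ and every $\Lambda$, there are $s,c_0,C>0$ such that (\ref{lower}) holds whenever
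\begin{itemize}
\item $\eps$ is admissible and $w^\eps$ is a rescaling of $w$;
\item $\mu$ is admissible with an arbitrary weight on $\pi_1$;
\item $\pi_h$ refines $\pi_1$ and $hk^{1/3}\le c_0$.
\end{itemize}
Robustness of (\ref{upper}) is defined by exchanging $\eps$ and $\mu$.

\begin{corollary}\label{iff}
For the spaces $V_h$, the lower estimate (\ref{lower}) is robust for $w$ if and only if $w$ satisfies Conditions 2.1 and 2.2. The upper estimate (\ref{upper}) is robust for $w$ if and only if $w$ satisfies Condition 2.3.
\end{corollary}
\begin{proof}
The conditions are inherited by rescalings and refinements, so they are sufficient by Theorem \ref{main} applied to $\pi_1$. Each $w_\kappa$ is a rescaling of $w$, so they are necessary by Theorems \ref{edge} and \ref{vertex}.
\end{proof}

\begin{thebibliography}{99}
\bibitem{boffi} D. Boffi, Finite element approximation of eigenvalue problems, Acta Numer., 19 (2010), pp. 1--120.
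\bibitem{bg} D. Boffi and L. Gastaldi, Adaptive finite element method for the Maxwell eigenvalue problem, arXiv:1804.02377.
\bibitem{bgl} A. Bonito, J.-L. Guermond, and F. Luddens, Regularity of the Maxwell equations in heterogeneous media and Lipschitz domains, J. Math. Anal. Appl., 408 (2013), pp. 498--512.
\bibitem{cdp} G. Caloz, M. Dauge, and V. P\'eron, Uniform estimates for transmission problems with high contrast in heat conduction and electromagnetism, J. Math. Anal. Appl., 370 (2010), pp. 555--572.
\bibitem{caorsi} S. Caorsi, P. Fernandes, and M. Raffetto, On the convergence of Galerkin finite element approximations of electromagnetic eigenproblems, SIAM J. Numer. Anal., 38 (2000), pp. 580--607.
\bibitem{ciarlet} P. Ciarlet, Jr., On the approximation of electromagnetic fields by edge finite elements. Part 3: Sensitivity to coefficients, SIAM J. Math. Anal., 52 (2020), pp. 3004--3038.
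\bibitem{cdn} M. Costabel, M. Dauge, and S. Nicaise, Singularities of Maxwell interface problems, M2AN Math. Model. Numer. Anal., 33 (1999), pp. 627--649.
\bibitem{dsw} M. Dryja, M. V. Sarkis, and O. B. Widlund, Multilevel Schwarz methods for elliptic problems with discontinuous coefficients in three dimensions, Numer. Math., 72 (1996), pp. 313--348.
\bibitem{eg} A. Ern and J.-L. Guermond, Mollification in strongly Lipschitz domains with application to continuous and discrete de Rham complexes, Comput. Methods Appl. Math., 16 (2016), pp. 51--75.
\bibitem{egbook} A. Ern and J.-L. Guermond, Finite Elements I: Approximation and Interpolation, Springer, 2021.
\bibitem{han} J. Han, Multigrid methods based on shifted inverse iteration for the Maxwell eigenvalue problem, arXiv:1702.08241.
\bibitem{hiptmair} R. Hiptmair, Finite elements in computational electromagnetism, Acta Numer., 11 (2002), pp. 237--339.
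\bibitem{hp} R. Hiptmair and C. Pechstein, Discrete regular decompositions of tetrahedral discrete 1-forms, in Maxwell's Equations: Analysis and Numerics, De Gruyter, 2019, pp. 199--258.
\bibitem{hu} Q. Hu, Convergence of HX preconditioner for Maxwell's equations with jump coefficients (ii): The main results, arXiv:1708.05853.
\bibitem{kellogg} R. B. Kellogg, On the Poisson equation with intersecting interfaces, Applicable Anal., 4 (1975), pp. 101--129.
\bibitem{lxz} Q. Liang, X. Xu, and Q. Zhang, Adaptive multilevel methods for the Maxwell eigenvalue problem, arXiv:2603.29718.
\bibitem{ps} C. Pechstein and R. Scheichl, Weighted Poincar\'e inequalities, IMA J. Numer. Anal., 33 (2013), pp. 652--686.
\bibitem{petzoldt} M. Petzoldt, Regularity results for Laplace interface problems in two dimensions, Z. Anal. Anwendungen, 20 (2001), pp. 431--455.
\bibitem{tv} F. Tantardini and R. Verf\"urth, Quasi-monotonicity and robust localization with continuous piecewise polynomials, preprint.
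\bibitem{veeser} A. Veeser, Approximating gradients with continuous piecewise polynomial functions, Found. Comput. Math., 16 (2016), pp. 723--750.
\bibitem{wcj} Y. Wang, E. T. Chung, and L. Jiang, Spectral gaps and low-energy modes for PDEs in anisotropic high-contrast media, arXiv:2611.19235.
\bibitem{widman} K.-O. Widman, H\"older continuity of solutions of elliptic systems, Manuscripta Math., 5 (1971), pp. 299--308.
\bibitem{yang} Y. Yang, H. Bi, J. Han, and Y. Yu, The shifted-inverse iteration based on the multigrid discretizations for eigenvalue problems, SIAM J. Sci. Comput., 37 (2015), pp. A2583--A2606.
\bibitem{zhou} J. Zhou, X. Hu, L. Zhong, S. Shu, and L. Chen, Two-grid methods for Maxwell eigenvalue problems, SIAM J. Numer. Anal., 52 (2014), pp. 2027--2047.
\end{thebibliography}

\end{document}
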